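\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\backlink}[1]{\par\smallskip\noindent\emph{\hyperref[#1]{Back to the statement.}}}

\title{Multi-Regime Risk Summaries under Power Tails:\\
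Rigidity and Spurious Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study summaries that divide a loss distribution into \(k\) severity cells
and choose one level in each by minimizing a convex residual loss.  For
log-concave densities, a locally optimal summary is globally optimal.  We
determine when this remains true for densities with two power tails of index
\(\nu\), subject to a second-order tail condition, and positively homogeneous
losses of degree \(p<\nu\).  It holds for all \(p\) and \(k\) in exactly one
case: a Student \(t\) law with a symmetric loss.  In every other case, once
\(p\) is close to \(\nu\), there is a \(k\) of order \(1/(\nu-p)\) with at
least a constant multiple of \(k\) local optima, each worse than the global
optimum by a fixed factor.  This applies to symmetric stable laws, to skewed
and mixed Student laws, and to the Student law itself under quantile or
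expectile loss.  The proof rests on a rigidity theorem at \(p=\nu\), in which
the Student density is recovered from a flat two-regime cutoff profile.  A
two-volatility model shows the mechanism explicitly.
\end{abstract}

\section{Introduction}\label{sec:intro}

A loss distribution is usually reported through one number, such as a quantile
or an expected shortfall.  Nistor and Popescu
\citep{NPlogconcave,NPsummary} propose to report a boundary between ordinary
and severe losses together with a typical severity on each side, all three
selected by the law.  Such a report is most useful when it is well determined
and can be recognized from its first-order conditions.  We ask when this is so
for the power-tailed laws used in finance, and we allow any number of regimes.

Let \(f\) be the density of the loss and \(G\) a convex penalty.  The
\(k\)-regime problem is
\begin{equation}\label{eq:problem}
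 \inf\ \sum_{i=1}^k\int_{c_{i-1}}^{c_i}G(x-a_i)f(x)\,dx,
 \qquad -\infty=c_0<c_1<\dots<c_k=+\infty,
\end{equation}
where the infimum is over the cutoffs \(c_i\) and the levels \(a_i\).  We take
\(G\) positively homogeneous of degree \(p\), so that the summary is
equivariant under a change of monetary unit.  Conditional means, medians,
quantiles, and expectiles all arise in this way.

Problem \eqref{eq:problem} is scalar quantization, and its first-order
conditions are the Lloyd--Max equations
\citep{Max1960,Lloyd1982,GrafLuschgy2000}.  The basic uniqueness theorem is due
to Fleischer \citep{Fleischer1964}, Trushkin \citep{Trushkin1982}, and Kieffer
\citep{Kieffer1983}: a log-concave density has only one locally optimal
quantizer of each size; see also \citep{MeaseNair2006}.  Log-concave laws have
exponentially decaying tails, and beyond them the literature consists mainly
of examples.  Uniqueness holds for one-sided Pareto laws
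\citep{FortPages2002} and fails for certain other densities
\citep{Kabal1984,NPlogconcave}.  Blanchard, Jaffe, and Zhivotovskiy
\citep{BJZ} study \(k\)-means when the variance is barely infinite and show
that centers can escape to infinity.  In the stability theory of
\citep{NPsummary}, uniqueness enters as the hypothesis under which a reported
cutoff and its levels converge.

Our main result is a converse theorem.  Let \(f\) have two power tails of index
\(\nu\) and satisfy Assumption~\ref{ass:tail}.  Unless \(f\) is a Student
density and \(G\) is symmetric, uniqueness fails for every \(p\) sufficiently
close to \(\nu\).  The failure is large: for some \(k\) of order
\(1/(\nu-p)\), there are linearly many local minimizers whose distortion
exceeds the optimum by a constant factor (Theorem~\ref{thm:main}).  The same
holds when the loss is fixed and the tail index decreases to \(p\).  No
smoothness, symmetry, or unimodality of \(f\) prevents this, and neither does
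closeness to a Student density.  To complete the dichotomy we also verify
that the Student law with a symmetric loss is a true exception.  Uniqueness
of the Lloyd--Max solution therefore characterizes that law
(Corollary~\ref{cor:characterization}).

The proof passes to the critical exponent \(p=\nu\) and charges a price for each
cutoff.  Optimal partitions then have infinitely many cells, and a cutoff can
be inserted far out in either tail at almost no net cost.  If some point lies
in no optimal partition, it acts as a wall, and many allocations of cutoffs to
its two sides are locally optimal.  It remains to identify the laws with no
wall.  When the two tails reward a distant cutoff equally, we show that the
two-regime profile is flat and that the two centered levels have a constant
product.  These identities force the Student density and a symmetric loss.
When the rewards differ, the optimal partitions would trace a curve that is
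continuously differentiable as seen from one tail and has a corner as seen
from the other.

Minimal configurations and pinning are ideas from Aubry--Mather theory
\citep{AubryLeDaeron1983,Bangert1988}.  The critical theorem is analogous to
Hopf's rigidity theorem \citep{Hopf1948} and to Bialy's theorem that a totally
integrable outer billiard is an ellipse \citep{Bialy2023}.  Those results concern
closed surfaces and curves and are proved by integral inequalities; the
argument here instead uses the behavior at infinity.  For quadratic loss,
flatness of the two-regime profile is equivalent to a known characterization
of the \(t_2\) law \citep{NBA2003}.  None of these results is needed in our
proofs.

Section~\ref{sec:framework} sets up cell costs and the tail model, and
Section~\ref{sec:main} states the dichotomy.  Section~\ref{sec:pinning} derives
spurious optima from a wall, and Section~\ref{sec:rigidity} proves the rigidity
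theorem.  Section~\ref{sec:example} works out an example.
Section~\ref{sec:discussion} describes what remains open, and the appendix
contains the longer auxiliary proofs.

\section{Mathematical framework}\label{sec:framework}

\subsection{One-regime centers and cell costs}

Write \(\Rbar=[-\infty,\infty]\) and \(u_\pm=\max(\pm u,0)\).  Up to a constant
factor, a positively homogeneous convex loss that vanishes only at zero is
\begin{equation}\label{eq:G}
 G(u)=(u_++r\,u_-)^p,\qquad p\ge1,\quad r>0.
\end{equation}
It is symmetric when \(r=1\).  The check and expectile losses of level \(\tau\)
have \(r^p=(1-\tau)/\tau\), with \(p=1\) and \(p=2\), respectively.  Put
\(J=G'/p\) away from zero.  The reflection \(x\mapsto-x\) replaces \(r\) by
\(1/r\) and multiplies all costs by a constant, so every statement about the
right tail has a mirror image.

Let \(f\) be continuous and positive on \(\R\), with \(f(x)=O(|x|^{-p-1})\).  For
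\(s<t\) in \(\Rbar\), define
\begin{equation}\label{eq:V}
 V(s,t):=\min_{a\in\R}\int_s^t\bigl[G(x-a)-G(x)\bigr]f(x)\,dx,
\end{equation}
and set \(V(s,s)=0\) for finite \(s\).  Subtracting \(G(x)\), as in \citep{BJZ},
keeps the cost finite when the \(p\)th moment is infinite.  It does not affect
comparisons between partitions of one interval.  We call
\(V(s,t)+\int_s^tGf\) the \emph{full cost} when it is finite.

\begin{proposition}[Centers and cell costs]\label{prop:basic}
The minimum in \eqref{eq:V} is attained at a unique point
\(m=m(s,t)\in(s,t)\), the root of the score
\(a\mapsto\int_s^tJ(x-a)f(x)\,dx\).  The functions \(m\), \(V\), and
\(N(s,t):=\int_s^tf(x)\,dJ(x-m)>0\) are continuous, also at infinite endpoints.
At finite endpoints,
\begin{align}
 \partial_sm&=\frac{f(s)|J(s-m)|}{N},&
 \partial_tm&=\frac{f(t)J(t-m)}{N},\label{eq:dm}\\
 \partial_sV&=-f(s)\bigl[G(s-m)-G(s)\bigr],&
 \partial_tV&=f(t)\bigl[G(t-m)-G(t)\bigr].\label{eq:dV}
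\end{align}
For \(s\le s'\le t\le t'\), the Monge inequality holds:
\begin{equation}\label{eq:monge}
 V(s,t)+V(s',t')\le V(s,t')+V(s',t).
\end{equation}
\end{proposition}

\begin{proof}
The integrands of the cost and the score are \(O((1+x^2)^{-1})\), locally
uniformly in \(a\).  The score changes sign in \((s,t)\) and has there the
continuous negative derivative \(-\int_s^tf(x)\,dJ(x-a)\); for \(p=1\) this is
\(-(1+r)f(a)\).  Dominated convergence and the implicit function theorem give
the continuity statements and \eqref{eq:dm}--\eqref{eq:dV}.  Since \(m\)
increases with \(s\), the derivative \(\partial_tV\) decreases with \(s\), which
is \eqref{eq:monge}.
\end{proof}

\subsection{From cell costs to cutoff profiles}

The \emph{gain} from cutting \((s,t)\) at \(c\) is
\[
 \Gamma(s,c,t):=V(s,t)-V(s,c)-V(c,t)>0.
\]
By \eqref{eq:monge}, it does not decrease when \((s,t)\) is enlarged.  Put
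\(\gamma(c):=\Gamma(-\infty,c,\infty)\).  Up to an additive constant, \(-\gamma\)
is the two-regime cutoff profile of \citep{NPsummary}.

\begin{definition}[Profiles and stationary summaries]
If \(\int Gf<\infty\), the \(k\)-regime profile \(H_k(c_1,\dots,c_{k-1})\) is the
sum of the full costs of the \(k\) cells.  A summary is \emph{stationary} if
every cutoff \(c\), with neighbors \(s<c<t\), satisfies
\begin{equation}\label{eq:LM}
 c-m(s,c)=r\bigl(m(c,t)-c\bigr).
\end{equation}
The same terms apply to the law conditioned on an interval.
\end{definition}

These are the Lloyd--Max equations.  By \eqref{eq:dV}, they say that
\(\nabla H_k=0\).  The best cutoffs for given distinct levels depend continuously
on the levels, so a local minimizer of \(H_k\) is also a local minimizer of the
distortion as a function of the levels.

\subsection{Power tails and near-critical families}

A continuous positive density \(f\) has \emph{tail index} \(\nu\ge1\) if
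\[
 |x|^{\nu+1}f(x)\longrightarrow C_\pm\in(0,\infty)\qquad(x\to\pm\infty).
\]
It is a \emph{Student density} if it is proportional to
\((\sigma^2+(x-x_0)^2)^{-(\nu+1)/2}\) for some \(x_0\) and \(\sigma>0\).  Define
the \emph{tail rewards}
\begin{equation}\label{eq:rewards}
 \gamma_+:=(1+r)C_+\int_0^1\frac{(1-y^\nu)\,dy}{(1-y)(r+y)},\qquad
 \gamma_-:=(1+r)r^\nu C_-\int_0^1\frac{(1-y^\nu)\,dy}{(1-y)(1+ry)}.
\end{equation}
They are mirror images of each other and arise from the following computation.

\begin{lemma}[Critical Pareto cells]\label{lem:pareto}
Let \(p=\nu\), and use the weight \(x^{-\nu-1}\) on \((s,t)\), where
\(0<s<t<\infty\).  Put \(\ell=\log(t/s)\) and
\[
 y(\ell):=\frac{r(e^\ell-1)}{re^\ell+1},\qquad
 v(\ell):=\int_0^\ell y(u)^\nu\,du.
\]
The center satisfies \(1-m/t=r(m/s-1)=y(\ell)\), and the full cost is
\(v(\ell)\).  For \(t=\infty\), the center is \((1+1/r)s\).  The function \(v\) is
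strictly convex, \(0<v'<1\), \(\ell^2v''(\ell)\) is bounded, and
\(C_+(\ell-v(\ell))\to\gamma_+\) as \(\ell\to\infty\).
\end{lemma}

\begin{proof}
The substitution \(z=1/x\) turns the score into
\begin{equation}\label{eq:pareto-score}
 \int_{1/t}^{1/s}J(1-az)\,dz=\frac{G(1-a/t)-G(1-a/s)}{\nu a},
\end{equation}
which gives the center.  By \eqref{eq:dV}, the full cost has derivative
\((1-m/t)^\nu\) in \(\log t\).  Finally, \(y\) increases from \(0\) to \(1\), \(y'\)
decays exponentially, and \(d\ell=(1+r)\,dy/((1-y)(r+y))\).
\end{proof}

\begin{assumption}\label{ass:tail}
The density \(f\) has tail index \(\nu\), and one of the following holds as
\(x\to\pm\infty\):
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item \(\gamma_-=\gamma_+\), and
 \(f(x)\le C_\pm|x-x_0|^{-\nu-1}\bigl(1+o(1/|x|)\bigr)\) for some \(x_0\);
\item \(\gamma_-\ne\gamma_+\), and
 \(|x|^{\nu+1}f(x)=C_\pm+D_\pm/|x|+O(x^{-2})\) for some \(D_\pm\).
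\end{enumerate}
\end{assumption}

The assumption places no restriction on the body of the density.  It holds for
every \(r\) if
\begin{equation}\label{eq:simple-tail}
 f(x)=C_\pm|x-x_0|^{-\nu-1}\bigl(1+O(x^{-2})\bigr).
\end{equation}

\begin{definition}[Near-critical families]\label{def:family}
Fix \(r\).  A family of exponents and densities \((p_\eps,f_\eps)\),
\(0\le\eps\le\eps_0\), is \emph{near-critical at \(f\)} if \(p_\eps\ge1\) is
continuous, \((p_0,f_0)=(\nu,f)\), and
\[
 (\eps,x)\longmapsto(1+x^2)^{(p_\eps+\eps+1)/2}f_\eps(x)
\]
extends to a continuous positive function on \([0,\eps_0]\times\Rbar\).
\end{definition}

Thus \(\eps\) is the tail index minus the degree of the loss.  For \(\nu>1\), the
basic example is \(f_\eps=f\) and \(p_\eps=\nu-\eps\).  One may also fix the loss
and vary the tail.  The domination used in Proposition~\ref{prop:basic} is
uniform in \(\eps\).  Hence \(V\) is jointly continuous in \((\eps,s,t)\) for
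\(s\le t\), \(s<\infty\), and \(t>-\infty\).

\section{Uniqueness and its failure under power tails}\label{sec:main}

\subsection{Spurious optima}

\begin{theorem}[Linearly many spurious optima]\label{thm:main}
Let \(f\) satisfy Assumption~\ref{ass:tail}, and suppose that \(r\ne1\) or that
\(f\) is not a Student density.  For every near-critical family at \(f\), there
is \(\kappa>0\) with the following property.  For every sufficiently small
\(\eps>0\), there is an integer
\[
 \frac{\kappa}{\eps}\le k\le\frac1{\kappa\eps}
\]
such that the profile \(H_k\) of \((p_\eps,f_\eps)\) has at least \(\kappa k\) local
minimizers, each of value at least \((1+\kappa)\min H_k\).
\end{theorem}

\noindent The theorem follows by combining Theorems~\ref{thm:pinning}
and~\ref{thm:rigidity}.

\begin{example}[Standard loss models]
The conclusion holds in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
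\item Quadratic loss and the Pearson~IV densities proportional to
 \((1+x^2)^{-(3+\eps)/2}e^{\beta\arctan x}\), for any fixed \(\beta\ne0\).  Here
 \eqref{eq:simple-tail} holds with \(x_0=-\beta/3\).
\item Expectile loss and the laws \(t_{2+\eps}\), or check loss and the laws
 \(t_{1+\eps}\), for any fixed \(\tau\ne1/2\).
\item A symmetric \(\alpha\)-stable law, \(1<\alpha<2\), and the losses
 \(|u|^{\alpha-\eps}\).  Its density is
 \(C|x|^{-\alpha-1}(1+O(|x|^{-\alpha}))\) and extends to an entire function
 \citep{Zolotarev1986}.  It therefore satisfies (T1) and is not Student.
\end{enumerate}
\end{example}

\subsection{The Student exception}

\begin{proposition}[The exceptional case]\label{prop:student}
Let \(f\) be a Student density of index \(\nu\), let \(r=1\), and let
\(1\le p<\nu\).  For every \(k\), the law \(f\) and each of its conditional laws on
an interval have exactly one stationary \(k\)-regime summary.
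\end{proposition}

\noindent The proof is in Appendix~\ref{app:student}.

\begin{corollary}[Characterization of the Student law]
\label{cor:characterization}
Let \(\nu>1\), and let Assumption~\ref{ass:tail} hold.  The following are
equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item \(r=1\) and \(f\) is a Student density;
\item for all \(p\in[1,\nu)\) and all \(k\), the conditional law on every
 interval, bounded or not, has a unique optimal \(k\)-regime summary;
\item for all \(p\in[1,\nu)\) and all \(k\), the law \(f\) has a unique stationary
 \(k\)-regime summary;
\item along some sequence \(p\uparrow\nu\), the number of local minimizers of
 \(H_k\) is bounded uniformly in \(p\) and \(k\).
\end{enumerate}
\end{corollary}

\begin{proof}
Optimal summaries exist and are stationary, so Proposition~\ref{prop:student}
shows that (a) implies (b).  The implication from (b) to (c) is proved in
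Appendix~\ref{app:global}.  Clearly (c) implies (d), and
Theorem~\ref{thm:main} shows that (d) implies (a).
\end{proof}

\section{Pinned cutoffs and spurious optima}\label{sec:pinning}

This section uses only the first-order tail behavior in
Definition~\ref{def:family}.

\subsection{Minimal cut sets}

\begin{definition}[Minimality at a price]
A \emph{cut set} is a locally finite set \(X\subset\R\).  Its cells are the
components of \(\R\setminus X\); a missing neighbor of a point is read as
\(\pm\infty\).  Its \(\lambda\)-\emph{energy} is the formal sum of its cell costs
plus \(\lambda\) times its number of points.  A change of finitely many points
has a well-defined energy increment.  We call \(X\) \emph{\(\lambda\)-minimal on}
an open interval if no finite change inside that interval lowers the energy.
If no interval is named, it is \(\R\).
\end{definition}

Moving a point of a \(\lambda\)-minimal set gives \eqref{eq:LM}.  Deleting or
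inserting a point gives
\begin{align}
 \Gamma(s,c,t)&\ge\lambda
   &&\text{if \(c\in X\) has neighbors \(s,t\)},\label{eq:delete}\\
 \Gamma(s,c,t)&\le\lambda
   &&\text{if \(s<c<t\) and \((s,t)\cap X=\emptyset\)}.\label{eq:insert}
\end{align}

\begin{lemma}[Compactness]\label{lem:compact}
Let \(X_n\) be cut sets for parameters \(\eps_n\to0\), with \(\eps_n=0\) allowed,
and let \(c_n\in X_n\) tend to \(c\in\R\).  Suppose that all points of
\(X_n\setminus\{c_n\}\) satisfy \eqref{eq:delete} with one fixed \(\lambda>0\).
Then there is a cut set \(X\ni c\) such that, along a subsequence, the \(i\)th
point of \(X_n\) counted from \(c_n\) converges in \(\Rbar\) to the \(i\)th point of
\(X\) counted from \(c\), for every \(i\in\mathbb Z\).

Let \(Q\) be a bounded open interval, each of whose endpoints is outside \(X\) or
in every \(X_n\), and let the cut set \(Y\) agree with \(X\) outside \(Q\).  Then
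\(|X_n\cap Q|=|X\cap Q|\) eventually, and the cost of replacing \(X_n\cap Q\) by
\(Y\cap Q\) converges to the cost, at \(\eps=0\), of replacing \(X\) by \(Y\).  In
particular, limits of \(\lambda_n\)-minimal sets are minimal at the limiting
price.
\end{lemma}

\begin{proof}
If \(s<t\) are consecutive points of \(X_n\), then \(\Gamma(-\infty,s,t)\) or
\(\Gamma(s,t,\infty)\) is at least \(\lambda\).  Both tend to zero with \(t-s\),
uniformly in \(\eps\) and for \(s\) in a compact set.  The points are therefore
locally uniformly separated, and a diagonal argument gives \(X\).  A change in
\(Q\) involves only the points of \(Q\) and the nearest point on each side.  These
converge, and \(V\) is jointly continuous.
\end{proof}

\subsection{The tails as reservoirs of cutoffs}

\begin{lemma}[Cheap insertion and deletion]\label{lem:block}
Let \(0<\lambda<\gamma_+\) and \(\delta>0\).  There are \(\rho,R,\eta>0\) and
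\(L>3\rho\) such that the following holds whenever \(0\le\eps\le\eta\), \(z\ge R\),
and \(\eps\log z\le\eta\).  If \(X\) is \(\lambda\)-minimal on the block
\((z,e^Lz)\), then:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \(X\) meets every subinterval \((s,e^\rho s)\) of the block;
\item \(X\) can be changed between its first and last points in the block so as
 to have one more point, and also so as to have one fewer, with an energy
 increment of at most \(\delta\).
\end{enumerate}
\end{lemma}

\noindent See Appendix~\ref{app:block}.

Fix \(c^\star\in\R\).  For \(\eps>0\), let \(U^-(j)\) and \(U^+(j)\) be the least
full costs of \((-\infty,c^\star)\) and \((c^\star,\infty)\) with \(j\) cutoffs.
Define the marginal prices
\[
 g^\pm(j):=U^\pm(j-1)-U^\pm(j).
\]

\begin{lemma}[Marginal prices]\label{lem:prices}
The sequences \(g^\pm\) are nonincreasing.  Consequently an optimal set of
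\(j-1\) or \(j\) cutoffs is \(g^\pm(j)\)-minimal on its half-line.  For every
nonempty open interval \(P\subset(0,\gamma_\pm)\), there is \(\kappa_P>0\) such
that, for all small \(\eps\), at least \(\kappa_P/\eps\) consecutive integers \(j\)
satisfy \(g^\pm(j)\in P\).
\end{lemma}

\noindent See Appendix~\ref{app:prices}.

\subsection{From a wall to many local minimizers}

Put \(\lambda_0:=\min\{\gamma_-,\gamma_+\}\).  We call \(c^\star\) a \emph{wall} for
\(f\) if, for some \(\lambda\in(0,\lambda_0)\), no \(\lambda\)-minimal set of the
critical problem \((\nu,f)\) contains \(c^\star\).

\begin{theorem}[Pinning]\label{thm:pinning}
If a density \(f\) of tail index \(\nu\) has a wall, the conclusion of
Theorem~\ref{thm:main} holds for every near-critical family at \(f\).
\end{theorem}

\begin{proof}
Let \(c^\star\) be a wall at price \(\lambda\).  For \(\eps>0\) and \(j,l\ge1\), let
\(Z(j,l)\) minimize the total full cost over the compact set
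\[
 -\infty\le c_1\le\dots\le c_j\le c^\star\le c_{j+1}\le\dots\le c_{j+l}\le\infty.
\]
Its coordinates are finite and distinct, since a redundant coordinate could be
moved to split a cell on its own side.  If none equals \(c^\star\), then
\(Z(j,l)\) is a local minimizer of \(H_{j+l+1}\).

\smallskip\noindent\emph{The constraint is inactive.}
We claim that there is \(\delta>0\) such that \(c^\star\notin Z(j,l)\) whenever
\begin{equation}\label{eq:window}
 \eps<\delta,\qquad |g^-(j)-\lambda|<\delta,\qquad |g^+(l)-\lambda|<\delta.
\end{equation}
Otherwise there are minimizers \(Z_n\ni c^\star\) with \(\eps_n\to0\) and both
prices tending to \(\lambda\).  Pass to a subsequence along which \(c^\star\) is
counted on the same side.  The parts of \(Z_n\) in the two open half-lines are
optimal for their sizes.  By Lemmas~\ref{lem:prices} and~\ref{lem:compact}, a
subsequence converges to a set \(X\ni c^\star\) that is \(\lambda\)-minimal on each
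open half-line.  The constrained optimality of \(Z_n\) passes to the limit as
well: no finite change of \(X\) that preserves the number of points on each side
lowers the energy, even if it removes \(c^\star\).

Now take an arbitrary finite change of \(X\).  Apply Lemma~\ref{lem:block} and
its mirror image in finitely many disjoint blocks beyond the changed points.
This restores the number of points on each side and adds arbitrarily little
energy.  Hence the original change did not lower the energy.  Thus \(X\) is
\(\lambda\)-minimal and contains \(c^\star\), a contradiction.

\smallskip\noindent\emph{Counting.}
Decrease \(\delta\) so that \(0<\lambda-\delta<\lambda+\delta<\lambda_0\).  By
Lemma~\ref{lem:prices}, there are \(\kappa_1>0\) and integers \(j_0,l_0\ge0\) such
that, with \(n=\lfloor\kappa_1/\eps\rfloor\),
\[
 g^-(j_0+i)\in(\lambda-\delta,\lambda-\tfrac\delta2),\qquad
 g^+(l_0+i)\in(\lambda+\tfrac\delta2,\lambda+\delta),\qquad 1\le i\le2n.
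\]
The pairs \((j,l)=(j_0+n+i,\ l_0+n+1-i)\), \(1\le i\le n\), satisfy
\eqref{eq:window} and have the same \(k=j+l+1\).  They give \(n\) distinct local
minimizers of \(H_k\).

Adding the cutoff \(c^\star\) shows that \(H_k(Z(j,l))\ge U^-(j)+U^+(l)\).  A
competitor with \(k\) cells uses \(c^\star\), together with \(j-n\) cutoffs on its
left and \(l+n-1\) on its right.  Therefore
\[
 H_k(Z(j,l))-\min H_k
 \ge(n-1)(\lambda+\tfrac\delta2)-n(\lambda-\tfrac\delta2)
 =n\delta-\lambda-\tfrac\delta2.
\]
On the other hand, \(\min H_k\) and \(U^\pm(0)\) are at most
\(\int Gf_\eps=O(1/\eps)\).  Since \(jg^\pm(j)\le U^\pm(0)\), also
\(n\le k=O(1/\eps)\).  This proves all the assertions.
\end{proof}

\section{Rigidity of the critical problem}\label{sec:rigidity}

\begin{theorem}[Rigidity]\label{thm:rigidity}
If \(f\) satisfies Assumption~\ref{ass:tail} and has no wall, then \(r=1\) and \(f\)
is a Student density.
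\end{theorem}

Throughout this section \(p=\nu\), and \(f\) satisfies the hypotheses of the
theorem.  By reflection we may assume \(\lambda_0=\gamma_+\le\gamma_-\).  By
translation we may assume \(x_0=0\) under (T1) and \(D_+=0\) under (T2).  In both
cases,
\begin{equation}\label{eq:upper-tail}
 f(x)\le C_+x^{-\nu-1}\bigl(1+o(1/x)\bigr)\qquad(x\to+\infty).
\end{equation}
Letting \(\lambda\uparrow\lambda_0\) in Lemma~\ref{lem:compact} shows that every
real number lies in a \(\lambda_0\)-minimal set.

\subsection{Distant cutoffs}

\begin{lemma}[The level below a distant cutoff]\label{lem:far}
Let \(c\to+\infty\), and let \(s\) be the predecessor of \(c\) in any
\(\lambda_0\)-minimal set containing \(c\).  Then \(\limsup m(s,c)\le0\).
\end{lemma}

\begin{proof}
Let \(t\) be the successor.  By \eqref{eq:LM}, the adjacent centers are
\(a=c(1-u)\) and \(b=c(1+u/r)\) for some \(u>0\).  The function \(G(x-a)-G(x-b)\) is
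nondecreasing and vanishes at \(c\).  Using \(a\) as the level of the merged cell
in \eqref{eq:delete}, and then \eqref{eq:upper-tail}, gives
\[
 \gamma_+\le\Gamma(s,c,t)
 \le\int_c^\infty\bigl[G(x-a)-G(x-b)\bigr]f(x)\,dx
 \le\bigl(1+o(1/c)\bigr)C_+\Phi(u),
\]
where
\[
 \Phi(u):=\int_1^\infty\bigl[G(z-1+u)-G(z-1-u/r)\bigr]z^{-\nu-1}\,dz.
\]
The \(u\)-derivative of the bracket is nondecreasing in \(z\) and vanishes at
\(z=1\), so \(\Phi\) is nondecreasing.  Since \(1+1/r\) is the Pareto center of
\((1,\infty)\), Lemma~\ref{lem:pareto} gives
\[
 \Phi(1)=\lim_{\ell\to\infty}\bigl(\ell-v(\ell)\bigr)=\frac{\gamma_+}{C_+},\qquad
 \Phi'(1)=\nu\int_1^\infty z^{-2}\,dz=\nu.
\]
It follows that \(u\ge1-o(1/c)\), that is, \(a\le o(1)\).
\end{proof}

\subsection{Equal tail rewards}

Assume (T1) in this subsection.

\begin{proposition}[Flat two-regime profile]\label{prop:flat}
One has \(m(-\infty,\infty)=0\) and \(\gamma(z)=\lambda_0\) for every \(z\in\R\).
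\end{proposition}

\begin{proof}
In Lemma~\ref{lem:far}, \(m(s,c)\ge m(-\infty,c)\).  Hence
\(m(-\infty,\infty)\le0\), and the mirror image of the lemma gives equality.  For
finite \(s_0\) we then have \(m(s_0,\infty)>0\), so the predecessor \(s\) must tend
to \(-\infty\) as \(c\to\infty\).  Letting \(c\to\infty\) in
\(\Gamma(s,z,c)\le\lambda_0\) gives \(\gamma(z)\le\lambda_0\).  Conversely, \(z\) lies
in a \(\lambda_0\)-minimal set, so \eqref{eq:delete} and the monotonicity of
\(\Gamma\) give \(\gamma(z)\ge\lambda_0\).
\end{proof}

Write the two levels at the cutoff \(c\) as
\[
 A(c):=m(c,\infty)>0,\qquad -B(c):=m(-\infty,c)<0,
\]
and put \(N_0=N(-\infty,\infty)\).  Rescaling and Lemma~\ref{lem:pareto} give the
growing level, and integration of \eqref{eq:dm} gives the decaying one:
\begin{equation}\label{eq:AB-asymptotics}
\begin{aligned}
 A(c)&\sim(1+1/r)c,& B(c)&\sim\frac{C_+}{N_0c} &&(c\to+\infty),\\
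 A(c)&\sim\frac{r^\nu C_-}{N_0|c|},& B(c)&\sim(1+r)|c| &&(c\to-\infty).
\end{aligned}
\end{equation}
The next step uses prices slightly below \(\lambda_0\), where the cutoffs are far
apart and interact weakly.

\begin{proposition}[Constant product of the levels]\label{prop:product}
The function \(A(c)B(c)\) is constant.
\end{proposition}

\begin{proof}
For finite \(s<t\), define the interaction
\[
 I(s,t):=V(s,t)+V(-\infty,\infty)-V(-\infty,t)-V(s,\infty)
 =\gamma(s)-\Gamma(-\infty,s,t).
\]
By \eqref{eq:dV},
\[
 I(s,t)=\int_t^\infty\bigl[G(x-m(-\infty,x))-G(x-m(s,x))\bigr]f(x)\,dx,
\]
so \(I\) is positive and decreasing in \(t\).  Suppose that \(s\) stays bounded below
and \(t/(1+|s|)\to\infty\).  Uniformly for \(x\ge t\), we have
\(m(-\infty,x)\to0\) and \(m(s,x)/A(s)\to1\); the latter follows from continuity
when \(s\) is bounded and from rescaling when \(s\to\infty\).  Also \(A(s)\) is
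bounded away from zero and is \(o(t)\).  The integrand is therefore asymptotic
to \(\nu C_+A(s)x^{-2}\).  This gives the first of the relations
\begin{equation}\label{eq:I}
 I(s,t)\sim\nu C_+\frac{A(s)}{t},\qquad
 I(s,t)\sim\nu r^\nu C_-\frac{B(t)}{|s|}.
\end{equation}
The second is its mirror image, valid when \(t\) stays bounded above and
\(|s|/(1+|t|)\to\infty\).

Flatness gives \(I(s,t)=V(s,t)+\lambda_0+V(-\infty,s)-V(-\infty,t)\).  The last
two terms telescope.  Hence each finite segment of a minimal set minimizes the
sum of its interactions, given its endpoints and its number of points.

Fix \(c\).  For \(\lambda<\lambda_0\), choose a \(\lambda\)-minimal set containing \(c\).
By Lemma~\ref{lem:block}(i) and its mirror image, it is an increasing sequence
\((x_i)_{i\in\mathbb Z}\), and we take \(x_0=c\).  By \eqref{eq:delete},
\[
 I(x_i,x_{i+1})=\lambda_0-\Gamma(-\infty,x_i,x_{i+1})\le\lambda_0-\lambda.
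\]
Let \(\lambda\uparrow\lambda_0\).  Positivity and monotonicity of \(I\) force
\(x_1\to\infty\).  For each large fixed \(K\), \eqref{eq:I} bounds \(I(s,Ks)\) away
from zero on \(s\ge1\).  Hence \(x_{i+1}/x_i\to\infty\) for each \(i\ge1\).  The
corresponding statements hold on the left.

Fix \(n\ge1\) and \(c'\in\R\), and put \(\alpha=A(c')/A(c)\) and
\(\beta=B(c')/B(c)\).  Define a competing segment by
\[
 x_0'=c',\qquad x_i'=\alpha^{1-i/n}x_i,\qquad
 x_{-i}'=\beta^{1-i/n}x_{-i},\qquad 1\le i\le n.
\]
It has the same endpoints and is increasing for \(\lambda\) near \(\lambda_0\).  By
\eqref{eq:AB-asymptotics} and \eqref{eq:I}, each of the \(n\) interactions on the
right is multiplied by \(\alpha^{1/n}+o(1)\), and each on the left by
\(\beta^{1/n}+o(1)\).  Let \(\omega_n\in[0,1]\) be a limit point, as
\(\lambda\uparrow\lambda_0\), of the right-hand share of the original sum.  It does
not depend on \(c'\), and minimality gives
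\[
 \omega_n\alpha^{1/n}+(1-\omega_n)\beta^{1/n}\ge1.
\]
Subtract one, multiply by \(n\), and pass to a limit point \(\omega\) of
\((\omega_n)\).  For every \(c'\),
\[
 \omega\log\frac{A(c')}{A(c)}+(1-\omega)\log\frac{B(c')}{B(c)}\ge0.
\]
By \eqref{eq:AB-asymptotics}, the left side is
\(\pm(2\omega-1)\log|c'|+O(1)\) as \(c'\to\pm\infty\).  Thus \(\omega=1/2\) and
\(A(c')B(c')\ge A(c)B(c)\).  Both \(c\) and \(c'\) were arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity} under \textup{(T1)}]
Equating the two limits of \(AB\) in \eqref{eq:AB-asymptotics} gives
\(C_+=r^{\nu+1}C_-\).  The equality \(\gamma_+=\gamma_-\) now reads
\[
 \int_0^1\frac{1-y^\nu}{1-y}\,\frac{dy}{1+y/r}
 =\int_0^1\frac{1-y^\nu}{1-y}\,\frac{dy}{1+ry},
\]
which forces \(r=1\).  Since \(\gamma\) is constant, every cutoff satisfies
\eqref{eq:LM}, so \(A(c)-B(c)=2c\).  Rescale so that \(AB=1\).  Then
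\(A(c)=c+\sqrt{1+c^2}\), or equivalently
\[
 A(\cot\varphi)=\cot(\varphi/2),\qquad 0<\varphi<\pi.
\]
Put \(w(\varphi)=(1+x^2)^{(\nu+1)/2}f(x)\) at \(x=\cot\varphi\).  This function is
continuous on \([0,\pi)\), with \(w(0)=C_+\).  With \(S(u):=J(\sin u)\), the score
equation for the cell \((\cot\varphi,\infty)\) becomes
\[
 \int_0^\varphi w(u)\,S(u-\varphi/2)\,du=0.
\]
Differentiation in \(\varphi\) yields
\[
 w(\varphi)=\frac1{2S(\varphi/2)}\int_0^\varphi w(u)\,dS(u-\varphi/2).
\]
The function \(S\) is odd and nondecreasing on \((-\pi/2,\pi/2)\).  Hence
\(w(\varphi)\) is the mean of \(w\) under a probability measure on the open
interval \((0,\varphi)\).  On any \([0,\varphi_0]\), the smallest maximizer of \(w\)
must therefore be \(0\), and so must the smallest minimizer.  Thus \(w\) is
constant and \(f\) is a Student density.
\end{proof}

\subsection{Unequal tail rewards}

Assume (T2), so that \(\lambda_0=\gamma_+<\gamma_-\).  We shall reach a
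contradiction.  If \(c\) belongs to a \(\lambda_0\)-minimal set and has successor
\(t\), call \((c,m(c,t))\) a \emph{minimal state}.  The first lemma below comes
from the left tail and the second from the right tail.

\begin{lemma}[Minimal states lie on a regular curve]\label{lem:curve}
Near each minimal state there is a \(C^1\) function of two variables that has
nonzero gradient and is constant on the minimal states.
\end{lemma}

\noindent The function is the limiting logarithmic spacing of the cutoffs in
the left tail; see Appendix~\ref{app:curve}.

\begin{lemma}[Gain from a last cutoff]\label{lem:expansion}
As \(t\to\infty\), uniformly for \(c\) in a compact set,
\[
 m(c,\infty)-m(c,t)\sim\frac{C_+}{N(c,\infty)\,t},\qquad
 \Gamma(c,t,\infty)=\gamma_+-\frac{\nu C_+m(c,\infty)}{t}+O(t^{-2}).
\]
\end{lemma}

\noindent See Appendix~\ref{app:expansion}.

\begin{proof}[Proof of Theorem~\ref{thm:rigidity} under \textup{(T2)}]
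All minimal sets in this proof have price \(\lambda_0\).  By
Lemma~\ref{lem:far}, there is \(R>1\) such that a point \(c\ge R\) of a minimal
set has its predecessor below \(1\).  Such a point is the last one of the set,
because a finite successor would violate the same statement.

Suppose that two minimal sets contain a point \(c\).  Their parts to the right
of \(c\) are finite and have the same energy.  Exchanging these parts gives
minimal sets again, and \eqref{eq:LM} at \(c\) shows that the successors agree.
Thus every \(c\) has a well-defined successor \(t(c)\in(c,\infty]\), which is
continuous in \(c\) by Lemma~\ref{lem:compact}.  Put
\[
 d(c):=m(c,\infty)-m(c,t(c))\ge0.
\]
This continuous function vanishes on \([R,\infty)\).  It does not vanish
everywhere, since minimal sets are unbounded below by the mirror image of
Lemma~\ref{lem:block}(i).  Let \(\bar c=\sup\{c:d(c)>0\}\).

In the coordinates \((c,d)\), Lemma~\ref{lem:curve} gives a \(C^1\) function \(h\)
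near \((\bar c,0)\), with nonzero gradient, such that \(h(c,d(c))\) is constant.
Since \(d=0\) to the right of \(\bar c\), we have \(\partial_ch(\bar c,0)=0\), and hence
\(\partial_dh(\bar c,0)\ne0\).  Consequently
\begin{equation}\label{eq:no-corner}
 d(c)=o(\bar c-c)\qquad(c\uparrow\bar c).
\end{equation}

Now let \(c\uparrow\bar c\) through points with \(d(c)>0\).  Then \(t=t(c)\) is finite
and tends to infinity, so it is eventually the last point of its set.
Lemma~\ref{lem:far}, applied at \(t\), gives \(m(\bar c,\infty)\le0\).  Moving the
last point from \(t\) to \(t/2\) cannot lower the energy, so
\(\Gamma(c,t,\infty)\ge\Gamma(c,t/2,\infty)\).  By Lemma~\ref{lem:expansion}, this
means that \(-m(c,\infty)\le K_1/t\).  Since \(\partial_sm(\bar c,\infty)>0\), we
obtain, with constants \(K_i\) independent of \(c\),
\[
 \bar c-c\le K_2\bigl(m(\bar c,\infty)-m(c,\infty)\bigr)
 \le\frac{K_1K_2}{t}\le K_3\,d(c).
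\]
This contradicts \eqref{eq:no-corner}.  Every density satisfying (T2) therefore
has a wall.
\end{proof}

\section{A two-volatility Student model}\label{sec:example}

Let \(T_\eps\) have density proportional to \((1+x^2)^{-(3+\eps)/2}\), and let the
independent volatility \(\Sigma\) take at most two positive values.  Consider the
loss \(Y=\Sigma T_\eps\) under quadratic residual loss.  This is a near-critical
family, and the wall can be located explicitly.

\begin{proposition}[A wall at the center]
If \(\Sigma\) is not constant, then \(0\) is a wall.  Moreover, for every
sufficiently small \(\eps>0\), the two-regime problem has at least two optimal
cutoffs.
\end{proposition}

\begin{proof}
For a centered law and quadratic loss,
\[
 \gamma(c)=\frac{\E[Y\mathbf 1_{\{Y>c\}}]^2}{\mathbb P(Y>c)\,\mathbb P(Y\le c)}.
\]
At \(\eps=0\), one has \(\E|T_0|=1\) and \(C_\pm=\E\Sigma^2/2\).  Hence
\[
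 \gamma(0)=(\E\Sigma)^2<\E\Sigma^2=\gamma_\pm=\lim_{|c|\to\infty}\gamma(c).
\]
By \eqref{eq:delete}, no minimal set at a price between these two values
contains \(0\).  Choose \(c\) with \(\gamma(c)>\gamma(0)\).  This inequality persists
for small \(\eps\), so \(0\) is not an optimal cutoff.  An optimal cutoff exists
when \(\eps>0\), and its reflection is another.
\end{proof}

The density in this model is smooth, symmetric, and unimodal, and the two
volatilities may be arbitrarily close.  Nevertheless, the uniqueness
hypothesis of the joint convergence theorem in \citep{NPsummary} fails.

\section{Discussion}\label{sec:discussion}

Under log-concavity, uniqueness is shared by an infinite-dimensional class of
laws.  Near the moment boundary of a two-sided power-tailed law, it is confined
to one location--scale family and to symmetric losses.  The spurious optima
solve the Lloyd--Max equations and are fixed points of Lloyd's iteration.  They
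differ in the number of cutoffs assigned to each tail, which a small
displacement cannot change.  For such laws a global method, such as dynamic
programming on a discretization \citep{Wu1991}, cannot in general be replaced
by a check of local optimality.

For quadratic loss there is a geometric reading.  The tangents at \(s\) and \(t\) to
the graph of the stop-loss transform \(a\mapsto\int(x-a)_+f(x)\,dx\) meet at
abscissa \(m(s,t)\).  Equation \eqref{eq:LM} says that each point of tangency
bisects its side of a circumscribed polygon, which is the outer-billiard rule.
For the \(t_2\) law the graph is a branch of a hyperbola.  In this case
Theorem~\ref{thm:rigidity} is a counterpart, for unbounded curves, of the
characterization of ellipses in \citep{Bialy2023}.

The results have three limitations.  The proof uses compactness, so it gives no
explicit range of \(\eps\) and no value of \(\kappa\).  One-sided laws and laws with
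two different tail indices are outside its scope, because the pinning argument
needs a reservoir on each side.  Finally, Assumption~\ref{ass:tail} is used in
Theorem~\ref{thm:rigidity}, and we do not know whether it can be removed.  Among
densities with the two-term expansion displayed in (T2), the only case left
open is
\[
 \gamma_-=\gamma_+,\qquad \frac{D_-}{C_-}+\frac{D_+}{C_+}>0.
\]
Theorem~\ref{thm:pinning} still applies there whenever a wall can be exhibited,
for instance when \(\gamma(c)<\lambda_0\) for some \(c\).

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:student}}\label{app:student}

Take \(f(x)=(1+x^2)^{-(\nu+1)/2}\) and put \(q(c,a)=(1+ac)/(1+c^2)\).

\paragraph{A bound for one cell.}
Let \((s,t)\ne\R\) have center \(a\).  We claim that \(q(e,a)>0\) at each finite
endpoint \(e\) and that
\begin{equation}\label{eq:cell}
 \sum_{e\in\{s,t\}\cap\R}\frac{\partial_em(s,t)}{q(e,a)}<1.
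\end{equation}
By symmetry, assume \(a\ge0\).  Write \(x=\tan\alpha\), \(a=\tan\alpha_0\), and
\(\beta=\alpha-\alpha_0\), so that the cell is \(-\beta_-<\beta<\beta_+\).  With
\(w(\alpha)=\cos^{\nu-p}\alpha\) and \(S(\beta)=J(\sin\beta)\), the score equation is
\(\int wS\,d\beta=0\).  Since \(w(\alpha_0-\beta)\ge w(\alpha_0+\beta)\) for
\(0<\beta<\beta_+\), it gives \(\beta_-\le\beta_+\).  Also \(\beta_+<\pi/2\), because
\(\beta_+=\pi/2\) would mean \(a=0\), \(t=\infty\), and hence \(s=-\infty\).  Therefore
\(1+ae=\cos\beta/(\cos\alpha\cos\alpha_0)>0\) at a finite endpoint, and
\[
 \frac{1+a^2}{1+ae}=1-a\tan\beta.
\]
Put \(M=\int w\,dS>0\).  The derivative of \(\alpha_0\) with respect to the angle of
an endpoint is \(w|S|/M\), and \(w\) vanishes at an infinite endpoint.  The sum in
\eqref{eq:cell} is thus
\(M^{-1}\bigl[wS\,(1-a\tan\beta)\bigr]_{-\beta_-}^{\beta_+}\).  Using
\[
 \tan\beta\,dS=(p-1)S\,d\beta,\qquad
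 (1-a\tan\beta)\,w'=-(\nu-p)(a+\tan\beta)\,w,
\]
and the score equation, we get
\[
 \bigl[wS\,(1-a\tan\beta)\bigr]_{-\beta_-}^{\beta_+}
 =M-(\nu-p)\int wS\tan\beta\,d\beta-a\int wS\tan^2\beta\,d\beta.
\]
The first integral is positive.  By the score equation, the second equals
\[
 \int_0^{\beta_+}
 \bigl[w(\alpha_0+\beta)-\mathbf 1_{\{\beta<\beta_-\}}w(\alpha_0-\beta)\bigr]
 \bigl(\tan^2\beta-\tan^2\beta_-\bigr)S(\beta)\,d\beta,
\]
whose integrand is nonnegative.  This proves \eqref{eq:cell}.

\paragraph{Shooting.}
We use the recursion of Max and Lloyd \citep{Max1960,Lloyd1982} on the
conditioning interval \((s,t)\).  Let \(c_1\) range over \(D_1=(s,t)\), and put
\(a_1=m(s,c_1)\).  Given \(a_j,c_j\) as functions of \(c_1\in D_j\), define
\[
 a_{j+1}=2c_j-a_j,\qquad h_j=a_{j+1}-m(c_j,t),\qquad D_{j+1}=\{h_j<0\}.
\]
On \(D_{j+1}\), define \(c_{j+1}\) by \(m(c_j,c_{j+1})=a_{j+1}\).  Stationary
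\(k\)-regime summaries correspond to zeros of \(h_{k-1}\).

We show inductively that \(D_j\) is an interval on which \(\dot c_j>0\) and
\(\dot a_j<q(c_j,a_j)\dot c_j\), where a dot denotes \(d/dc_1\).  For \(j=1\) this
follows from \eqref{eq:cell}.  Since \(q(c_j,a_j)+q(c_j,a_{j+1})=2\), the
induction hypothesis gives
\[
 \dot a_{j+1}>q(c_j,a_{j+1})\,\dot c_j.
\]
At a zero of \(h_j\), this inequality and \eqref{eq:cell} for \((c_j,t)\) give
\(\dot h_j>0\).  Hence \(h_j\) has at most one zero, and \(D_{j+1}\) is an interval.
On \(D_{j+1}\) we have \(\dot a_{j+1}>0\), and \eqref{eq:cell} for
\((c_j,c_{j+1})\) gives
\[
 \partial_tm\cdot\dot c_{j+1}=\dot a_{j+1}-\partial_sm\cdot\dot c_j
 >\Bigl(1-\frac{\partial_sm}{q(c_j,a_{j+1})}\Bigr)\dot a_{j+1}
 >\frac{\partial_tm}{q(c_{j+1},a_{j+1})}\,\dot a_{j+1}.
\]
This completes the induction and proves uniqueness.  An optimal summary exists
by compactness, and it is stationary.

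\backlink{prop:student}

\subsection{Proof that (b) implies (c) in
Corollary~\ref{cor:characterization}}\label{app:global}

For \(k\ge2\), let \(\xi_k(s,t)\) be the first cutoff of the optimal \(k\)-regime
summary on \((s,t)\).  By (b) and compactness, it is continuous in
\(t\in(s,\infty]\).  In a stationary summary, \(s\) and the first cutoff determine
all later cutoffs and also \(t\), through \eqref{eq:LM}.  Thus \(\xi_k(s,\cdot)\)
is injective.  It tends to \(s\) as \(t\downarrow s\), so it is increasing.

Let \((c_i)\) be stationary and \((c_i^\star)\) optimal on \((s,t)\).  If
\(c_1<c_1^\star\), then \(c_1=\xi_k(s,t')\) for some \(t'<t\).  This is impossible,
because \(c_1\) determines the right endpoint.  Hence \(c_1\ge c_1^\star\), and
symmetrically \(c_{k-1}\le c_{k-1}^\star\).  For \(k=2\) the summaries agree.  For
\(k>2\), assume inductively that stationary \((k-1)\)-regime summaries are optimal
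on every interval.  Then
\[
 c_1=\xi_{k-1}(s,c_{k-1})\le\xi_{k-1}(s,c_{k-1}^\star)=c_1^\star.
\]
The first cutoffs agree, and therefore so do the summaries.

\backlink{cor:characterization}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

For fixed \(L\), the rescaled weight \(z^{p_\eps+1}f_\eps(zx)\) tends to
\(C_+x^{-\nu-1}\) uniformly on \([1,e^L]\) as \(\eta\to0\) and \(R\to\infty\).  Once \(L\)
is chosen, we can therefore arrange that every cell in the block has full
cost within a prescribed \(\omega\in(0,1)\) of \(C_+v(\ell)\), where \(\ell\) is its
logarithmic length.

By Lemma~\ref{lem:pareto}, \(C_+(v(\rho)-2v(\rho/2))\to\gamma_+\) as
\(\rho\to\infty\).  Choose \(\rho\) for which this quantity exceeds \(\lambda\).  For
small \(\omega\), \eqref{eq:insert} gives (i).

The first and last points of \(X\) in the block are then at logarithmic distance
\(L'\ge L-2\rho\) and enclose \(n\ge L'/\rho\) cells.  Deleting all the points between
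them shows that \(\lambda(n-1)\le C_+L+1\).  Put
\[
 F(u)=C_+u\,v(L'/u)+\lambda u.
\]
Let \(d_\pm\) be the energy increment when these \(n\) cells are replaced by
\(n\pm1\) cells of equal logarithmic length.  Minimality and Jensen's inequality
give
\[
 0\le d_\pm\le F(n\pm1)-F(n)+(2n+1)\omega.
\]
Moreover \(F''(u)\le K/u\), where \(K=C_+\sup_\ell\ell^2v''(\ell)\).  Adding the two
bounds yields
\[
 d_++d_-\le\frac{K}{n-1}+(4n+2)\omega.
\]
Choose \(L\) so large that the first term is at most \(\delta/2\), and then
\(\omega\) so small that the second is too.

\backlink{lem:block}

\subsection{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

We treat the right half-line and omit the superscript.  Convexity of \(U\) is a
standard consequence of the Monge inequality \citep{AST1994}; we recall the
argument.  Let \(x_0<\dots<x_j\) and \(z_0<\dots<z_{j+2}\) be optimal partitions with
\(j-1\) and \(j+1\) cutoffs, endpoints included.  For the smallest \(i\) with
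\(z_{i+2}\le x_{i+1}\), one has \(x_i\le z_{i+1}<z_{i+2}\le x_{i+1}\).  The partitions
\[
 (x_0,\dots,x_i,z_{i+2},\dots,z_{j+2}),\qquad
 (z_0,\dots,z_{i+1},x_{i+1},\dots,x_j)
\]
each have \(j\) cutoffs.  By \eqref{eq:monge}, \(2U(j)\le U(j-1)+U(j+1)\).  Thus \(g\)
is nonincreasing, and both \(j-1\) and \(j\) minimize \(i\mapsto U(i)+g(j)i\).

Choose \(\lambda\) and \(\delta>0\) with \([\lambda-2\delta,\lambda]\subset P\), and let
\(j_0\) minimize \(U(j)+\lambda j\).  An optimal set of \(j_0\) cutoffs is
\(\lambda\)-minimal on the half-line, and \(g(j)\le\lambda\) for \(j>j_0\).  For small
\(\eps\), the half-line contains \(M\ge\eta/(2L\eps)\) disjoint blocks covered by
Lemma~\ref{lem:block}.  Adding one point in each gives
\[
 \sum_{j=j_0+1}^{j_0+M}\bigl(\lambda-g(j)\bigr)
 =U(j_0+M)+\lambda M-U(j_0)\le M\delta.
\]
At least half of these nonnegative terms are at most \(2\delta\).  The
corresponding indices are consecutive because \(g\) is monotone.

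\backlink{lem:prices}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

By \eqref{eq:LM}, a state can be recorded by its cutoff and either adjacent
level.  The assertion is therefore invariant under reflection.  After
reflecting, we have a price \(\lambda<\gamma_+\) and
\(f(x)=C_+x^{-\nu-1}(1+O(1/x))\) as \(x\to+\infty\).

Given a cutoff \(c\) and a level \(b\) with \(c<b<m(c,\infty)\), the next cutoff \(t\)
solves \(m(c,t)=b\), and the next level is \(t+(t-b)/r\).  Both partial derivatives
of \(m\) are positive, so this step is a local \(C^1\) diffeomorphism.  Minimal sets
are unbounded above by Lemma~\ref{lem:block}(i).  It is thus enough to
construct the function near a sufficiently distant state of the given set and
pull it back.

\paragraph{The recursion in the tail.}
Write the positive cutoffs as \(e^{\theta_n}\), put
\(\ell_n=\theta_n-\theta_{n-1}\), and use \((\theta_n,\ell_n)\) as local coordinates
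for the state.  In a minimal set, \(\ell_n\le\rho\) eventually.  Since \(v'<1\),
\eqref{eq:delete} gives
\[
 \lambda\le C_+\bigl[v(\ell_n+\ell_{n+1})-v(\ell_n)-v(\ell_{n+1})\bigr]+o(1)
 \le C_+\ell_n+o(1).
\]
Thus \(\ell_n\) eventually lies in the compact interval
\(K_0=[\lambda/(2C_+),\rho]\).

Consider a cell with an endpoint at \(e^\theta\) and logarithmic length in a
compact subset of \((0,\infty)\).  After rescaling by \(e^\theta\), its weight
differs from the Pareto weight by a factor \(1+O(e^{-\theta})\).  The Pareto
score \eqref{eq:pareto-score} is smooth inside the cell and has negative
derivative.  Hence the rescaled \(m\) and \(N\) differ from their Pareto values by
\(O(e^{-\theta})\), and by \eqref{eq:dm} so do the first derivatives of \(m\).  For
the Pareto weight, \eqref{eq:LM} reads \(y(\ell_n)=y(\ell_{n+1})\), with \(y'>0\).
The implicit function theorem therefore puts the recursion in the form
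\[
 \ell_{n+1}=\ell_n+\zeta(\theta_n,\ell_n),\qquad
 \theta_{n+1}=\theta_n+\ell_{n+1},\qquad
 |\zeta|+|\nabla\zeta|=O(e^{-\theta}).
\]

\paragraph{The limiting spacing is \(C^1\).}
Start from \((\theta_0,\ell_0)\), with \(\theta_0\) large and \(\ell_0\) in a small
neighborhood of \(K_0\).  By induction, \(\ell_n\) stays in a slightly larger
neighborhood and \(\theta_n\ge\theta_0+n\ell_*\), where
\(\ell_*=\lambda/(4C_+)\).  The Jacobian of each step is
\(\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)+O(e^{-\theta_0})\).  The
displayed matrix has spectral radius one.  In a suitable fixed norm, every
Jacobian therefore has norm at most \(e^{\ell_*/2}\).  It follows that
\[
 \ell_\infty(\theta_0,\ell_0):=\ell_0+\sum_{n\ge0}\zeta(\theta_n,\ell_n)
\]
converges uniformly together with its first derivatives, and that
\(\nabla\ell_\infty=(0,1)+O(e^{-\theta_0})\ne0\).

\paragraph{It is constant on minimal states.}
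In a minimal set, replace \(n\) consecutive cells by \(n'\) cells of equal
logarithmic length, and let their position tend to infinity.  This gives
\[
 n\bigl(C_+v(\ell_\infty)+\lambda\bigr)
 \le n'\bigl(C_+v(n\ell_\infty/n')+\lambda\bigr)
 \qquad(n,n'\ge1).
\]
Hence \(\ell_\infty\) minimizes \((C_+v(\ell)+\lambda)/\ell\) over \(\ell>0\), and it
solves \(C_+(\ell v'(\ell)-v(\ell))=\lambda\).  The left side is strictly
increasing, so \(\ell_\infty\) is the same for all minimal sets.

\backlink{lem:curve}

\subsection{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

The first relation follows by integrating \eqref{eq:dm} over \((t,\infty)\).  For
the second, put \(b=m(c,\infty)\) and
\(\psi(a)=\int_c^t[G(x-a)-G(x)]f(x)\,dx\).  Then
\[
 \Gamma(c,t,\infty)=\bigl[\psi(b)-\psi(m(c,t))\bigr]
 +\int_t^\infty\bigl[G(x-b)-G(x)\bigr]f(x)\,dx-V(t,\infty).
\]
The score equation on \((c,\infty)\) gives
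\(\psi'(b)=\nu\int_t^\infty J(x-b)f(x)\,dx=O(1/t)\).  By convexity and the first
relation, the first term is \(O(t^{-2})\).

Recall that \(f(x)=C_+x^{-\nu-1}(1+O(x^{-2}))\).  Taylor's formula shows that the
second term is \(-\nu C_+b/t+O(t^{-2})\).  For the third, the centers of
\((t,\infty)\) under \(f\) and under the Pareto weight are both \(O(t)\).  For such
levels \(a\), the integral \(\int_t^\infty|G(x-a)-G(x)|\,x^{-\nu-1}dx\) is bounded.
The two minimal costs therefore differ by \(O(t^{-2})\).  By
Lemma~\ref{lem:pareto}, the cost under \(C_+x^{-\nu-1}\) is
\(\lim_\ell C_+(v(\ell)-\ell)=-\gamma_+\).

\backlink{lem:expansion}

\end{document}
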